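# Robust local terminal sets for distributed model predictive control of linear systems: undecidability and synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust distributed model predictive control (DMPC) often relies on local terminal sets whose Cartesian product is invariant under bounded disturbances. This work shows that, when the shape of these sets is left free, no algorithm can decide whether they exist. For discrete-time linear time-invariant networks with rational matrices and box disturbances, the question is equivalent to the halting problem. This holds for one fixed network of agents of order at most three in which a single coupling vector varies, although the network is controllable and has a separable quadratic terminal cost. On a fixed coupling graph with agents of unrestricted order, the question is decidable exactly when the graph has no directed cycle apart from self-loops. The construction also shows that $p$-th moment stability of linear systems under independent random switching is undecidable for every odd $p$. Finally, for given linear terminal gains, a hierarchy of convex programs finds the sets whenever they exist with a contraction margin. The required level depends only on that margin and the order of the agents.

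## 1 Introduction

Robust model predictive control obtains recursive feasibility from a terminal set that is invariant under disturbances (Mayne, Seron, & Raković, 2005). For a single linear plant with sufficiently small disturbances, such a set exists precisely when the plant is stabilisable. In DMPC the terminal constraint must also split among the agents. A common choice is therefore a product of local sets, each of which is invariant as long as the neighbours remain in theirs.

Many methods construct such products. Darivianakis, Eichler, and Lygeros (2020) use ellipsoids whose sizes are optimised online. Wang and Manzie (2020) extend this approach to bounded disturbances and combine it with the separable terminal costs of Jokić and Lazar (2009) and Conte, Jones, Morari, and Zeilinger (2016). Closely related objects appear in practical set invariance (Raković, Kern, & Findeisen, 2010), as separable controlled invariant sets (Nilsson & Ozay, 2016), and in assume-guarantee contracts (Chen, Anderson, Kalsi, Low, & Ames, 2018; Ghasemi, Sadraddini, & Belta, 2022). These methods search over a chosen class of shapes. When the search fails, it remains unknown whether a richer class would have succeeded. A natural goal is an exact test, which would play the role that stabilisability plays for a single plant.

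The main contribution of this work is to prove that no such test exists. Specifically:

- We prove that the existence of robust local terminal sets of unrestricted shape is equivalent to the halting problem. This holds even for controllable networks of agents of order at most three that have a separable quadratic terminal cost.
- We classify the coupling graphs on which the question is decidable. Two mutually coupled agents of sufficiently large fixed order already make it undecidable.
- For given linear terminal gains, we present a convex synthesis method that succeeds under any prescribed contraction margin. The complexity of each resulting set is bounded in terms of the margin, the agent order and the number of neighbours.

The existence question is governed by a sum of norms of matrix products, known as the 1-radius. Its relation to invariant convex bodies is due to Protasov (1997). Jungers and Protasov (2011) raised the question of the computability of the $p$-radius and gave convergent approximations. The closest undecidability results are those of Blondel and Tsitsiklis (2000), on whether a joint spectral radius exceeds one, and Kiefer (2018), on whether the total variation distance of two hidden Markov models exceeds a threshold.

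In both of those reductions, a finite witness pushes a quantity *above* a known value. Robust invariance requires a gain *strictly below* one, so a halting computation must instead lower a sum of absolute values from an exactly known level. We achieve this by placing the computation among all of its corrupted versions, whose total contribution has a closed form. To our knowledge, the undecidability of the strict inequality is new for the 1-radius itself.

Section 2 states the problems and Section 3 expresses them through path sums. Section 4 contains the undecidability results and Section 5 the synthesis method. Examples and conclusions follow in Sections 6 and 7. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The sum of the absolute values of all entries of $X$ is $|X|_1$. It is submultiplicative and satisfies $\|X\|\le|X|_1$. The spectral radius is $\operatorname{sr}(\cdot)$ and the Minkowski sum is $\oplus$. Words over a finite alphabet are set in bold, and $|\mathbf a|$ is the length of $\mathbf a$. Equivalence to the halting problem means computable many-one reducibility in both directions.

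## 2 Problem statement

Consider agents $\mathcal M=\{1,\dots,M\}$ coupled through a directed graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and all agents with an edge to $i$. The dynamics are

$$
x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\qquad i\in\mathcal M, \tag{1}
$$

with $x_i\in\mathbb R^{n_i}$ and $w_i\in\mathcal W_i$. Let $A=[A_{ij}]$, with $A_{ij}=0$ for $j\notin\mathcal N_i$, and let $B=\operatorname{diag}(B_1,\dots,B_M)$. We call $A_{ij}$ the link from $j$ to $i$, and $n_i$ the order of agent $i$.

**Assumption 1.** The matrices are rational. Unless stated otherwise, $\mathcal W_i$ is the box $\mathcal B_i:=[-1,1]^{n_i}$.

**Definition 1 (Robust local terminal sets).** Nonempty bounded sets $\Omega_i\subset\mathbb R^{n_i}$, $i\in\mathcal M$, are robust local terminal sets if, for every $i$ and all $x_j\in\Omega_j$, $j\in\mathcal N_i$, there is an input $u_i$ such that

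$$
\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+w_i\in\Omega_i\qquad\forall w_i\in\mathcal W_i. \tag{2}
$$

Given linear terminal gains acting on the neighbours' states can be absorbed into $A$. That situation is therefore covered by the case $B=0$.

**Remark 1.** Wang and Manzie (2020) impose (2) on ellipsoids, with linear inputs and a disturbance set obtained from constraint tightening. Every admissible online choice of sizes must satisfy this inclusion, so the adaptation presupposes that one invariant product exists. Definition 1 does not cover the scheme of Conte et al. (2016), where the sizes are updated from the states and only a union of products is invariant.

**Remark 2.** If the sets exist, they can be taken to be polytopes and the inputs can be taken bounded (Appendix B.3). After scaling, they fit into any state and input constraints that contain the origin in their interior. Existence in Definition 1 is thus equivalent to existence under such constraints for some positive disturbance level.

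We consider two problems.

**Problem 1.** Is there an algorithm that decides whether (1) has robust local terminal sets?

**Problem 2.** Can the sets be found by convex optimisation when they exist with a margin?

## 3 Local terminal sets based on path sums

In this section $B=0$, and rationality is not needed.

### 3.1 Existence condition

A path of length $k$ is a sequence $\pi=(\pi_0,\dots,\pi_k)$ with $\pi_{t-1}\in\mathcal N_{\pi_t}$. Agents may repeat. Its matrix is $A_\pi:=A_{\pi_k\pi_{k-1}}\cdots A_{\pi_1\pi_0}$, with $A_\pi:=I$ for $k=0$. Let $\mathcal P_i^k$ be the set of paths of length $k$ that end at $i$ and have $A_\pi\ne0$. Define

$$
s_k:=\sum_{i\in\mathcal M}\sum_{\pi\in\mathcal P_i^k}|A_\pi|_1,\qquad \rho:=\lim_{k\to\infty}s_k^{1/k}. \tag{3}
$$

The limit exists because $s_{k+l}\le s_ks_l$. For the same reason, $\rho<1$ is equivalent to each of the conditions $\sum_ks_k<\infty$, $s_k\to0$, and $s_k<1$ for some $k\ge1$.

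The next lemma is a network form of the geometric description of the 1-radius in Protasov (1997).

**Lemma 1.** Let the $\mathcal W_i$ be arbitrary bounded sets with nonempty interior. The following are equivalent.

(a) Robust local terminal sets exist.

(b) There are nonempty sets $\Omega_i(t)$, bounded uniformly in $t\in\mathbb N$, with $\bigoplus_jA_{ij}\Omega_j(t)\oplus\mathcal W_i\subseteq\Omega_i(t+1)$ for all $i$ and $t$.

(c) $\rho<1$.

In this case the sets can be chosen as full-dimensional polytopes, symmetric about the origin.

*Proof.* See Appendix A.1.

The sets are built as in Raković, Kerrigan, Kouramas, and Mayne (2005). Suppose that bounded convex sets $\mathcal E_i\ni0$ and scalars $\alpha>0$, $0\le\mu<1$ satisfy

$$
\bigoplus_{\pi\in\mathcal P_i^k}A_\pi\mathcal E_{\pi_0}\subseteq\mu\mathcal E_i,\qquad \mathcal W_i\subseteq\alpha\mathcal E_i,\qquad i\in\mathcal M. \tag{4}
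$$

Then robust local terminal sets are given by

$$
\Omega_i=\frac{\alpha}{1-\mu}\bigoplus_{t=0}^{k-1}\ \bigoplus_{\pi\in\mathcal P_i^t}A_\pi\mathcal E_{\pi_0}. \tag{5}
$$

### 3.2 Loops through a scalar agent

A first-return loop at agent $o$ is a path of positive length that starts and ends at $o$ and does not visit $o$ in between.

**Lemma 2.** Let $n_o=1$, and suppose that deleting all links leaving $o$ gives a network with $\rho<1$. For $p\ge1$, let $J_p$ be the sum of $|A_\pi|^p$ over the first-return loops at $o$. Then the sum of $|A_\pi|_1^p$ over all paths is finite if and only if $J_p<1$. In particular, robust local terminal sets exist if and only if $J_1<1$.

*Proof.* See Appendix A.2.

## 4 Undecidability of the existence problem

We now answer Problem 1. We first state the results and then describe the network behind them.

### 4.1 Main results

**Theorem 1 (Undecidability).** Under Assumption 1, the existence of robust local terminal sets is equivalent to the halting problem. Moreover, there is a network of agents of order at most three, with all data fixed except one link $b\in\mathbb Q^3$, $\|b\|\le1/10$, such that:

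(i) for every such $b$, the pair $(A,B)$ is controllable and $\|A\|<1$;

(ii) deciding from $b$ whether the sets exist is equivalent to the halting problem.

The same statement holds with $B=0$ in place of controllability.

*Proof.* See Appendix B.3.

**Remark 3.** Since $\|A\|<1$, a large multiple of $\sum_i\|x_i\|^2$ with zero terminal gain is a separable terminal cost for any quadratic stage cost. A large Euclidean ball is a centralised robust invariant set. The difficulty comes only from the product structure.

**Theorem 2 (Coupling graphs).** Fix $\mathcal G$, let the agent orders be unrestricted, and let Assumption 1 hold.

(i) If $\mathcal G$ has no directed cycle through two or more agents, robust local terminal sets exist if and only if every pair $(A_{ii},B_i)$ is stabilisable. This is decidable.

(ii) Otherwise, their existence is equivalent to the halting problem. This holds even for $B=0$, $\|A\|<1$ and suitable fixed agent orders.

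*Proof.* See Appendix B.4.

**Remark 4.** For scalar agents and $B=0$, definition (3) gives $\rho=\operatorname{sr}([\,|A_{ij}|\,])$, so existence is decidable. Agents of order two are not settled here.

### 4.2 Consequences

The first consequence is that richer classes of shapes cannot close the gap left by ellipsoids.

**Corollary 1.** Let $f:\mathbb Q^3\to\mathbb N$ be computable. For some $b$, the network of Theorem 1 has polytopic robust local terminal sets, but has none that are Boolean combinations of at most $f(b)$ real polynomial inequalities of degree at most $f(b)$.

The second concerns a platoon of identical agents, $x_i(k+1)=F_1x_i(k)+F_2x_{i-1}(k)+w_i(k)$. Its graph is acyclic. However, a design intended for every platoon length typically asks for one set shared by all agents.

**Corollary 2.** For some fixed $n$, it is undecidable whether given $F_1,F_2\in\mathbb Q^{n\times n}$ admit a nonempty bounded set $\Omega$ with

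$$
F_1\Omega\oplus F_2\Omega\oplus[-1,1]^n\subseteq\Omega .
$$

*Proof of Corollaries 1 and 2.* See Appendix B.5.

The construction also settles the strict threshold problem for the $p$-radius at every positive integer $p$. The even case is known (Protasov, 1997; Blondel & Nesterov, 2005).

**Theorem 3 (Moment stability).** Fix a positive integer $p$. Let $x(k+1)=\hat A(k)x(k)$, where the $\hat A(k)$ are drawn independently and uniformly from a given finite list of rational matrices. Whether $\mathbb E\|x(k)\|^p\to0$ for every $x(0)$ is decidable if and only if $p$ is even. For $p=1$ it is undecidable for two matrices of a fixed size.

*Proof.* See Appendix B.6.

### 4.3 Construction of the network

**The machine.** A queue machine has a finite alphabet $\Sigma$ and finitely many states, including distinct initial and halting states $q_0$ and $q_h$. In a state $q\ne q_h$, it removes the first letter $a$ of its queue, appends a word $g(q,a)$ and moves to the state $\delta(q,a)$. Such machines simulate Turing machines (Manna, 1974): the queue holds a configuration and an end marker, and each pass produces the next configuration.

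Fix a queue machine that simulates a universal Turing machine. Whether it reaches $q_h$ from a given nonempty initial queue $\mathbf z$ is then equivalent to the halting problem. We may assume that every $g(q,a)$ is nonempty. To arrange this, append a new filler letter in place of the empty word, and let the machine move fillers to the back without changing state.

Identify $\Sigma$ with a set of nonzero digits in an integer base $\beta$. For any word $\mathbf v=v_1\cdots v_m$ of digits in $\{0,\dots,\beta-1\}$, put $[\mathbf v]:=\sum_jv_j\beta^{-j}$.

Any word $\mathbf a$ over $\Sigma$ can be fed to the transition rule from $q_0$, regardless of the queue. Let $g(\mathbf a)$ be the concatenation of the appended words, so that $|g(\mathbf a)|\ge|\mathbf a|$. Let $\mathcal H$ be the set of words for which this run first reaches $q_h$ at the last letter. Define

$$
r_{\mathbf a}:=\beta^{-|\mathbf a|},\qquad e_{\mathbf a}:=[\mathbf z\,g(\mathbf a)]-[\mathbf a].
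$$

**Lemma 3.** The machine halts on $\mathbf z$ if and only if $0<e_{\mathbf a}<r_{\mathbf a}$ for some $\mathbf a\in\mathcal H$.

*Proof.* See Appendix B.1.

**The agents.** There are three scalar agents: a hub $o$ and two amplifiers $\eta_1,\eta_2$. All other agents have order three and are called registers. There is one register for each tuple $(q,\sigma,a,\mathbf v)$, where $q$ is a state, $\sigma\in\{0,1\}$ is a flag, $a\in\Sigma$, and $\mathbf v$ is a nonempty digit word no longer than the longest appended word. An additional start register has state $q_0$ and flag $0$.

**The links.** Let $\theta>0$ and $\kappa\in(0,1/2)$ be rational. Put $c_1=(1,0,0)$, $c_2=(1,0,-1)$ and

$$
E_{a,\mathbf v}:=\begin{bmatrix}1&[\mathbf v]&-a/\beta\\0&\beta^{-|\mathbf v|}&0\\0&0&\beta^{-1}\end{bmatrix}. \tag{6}
$$

All links are zero except the following.

1. The link from the hub to the start register is $b$.
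2. Consider a register with state $q\ne q_h$ and flag $\sigma$. For every $a\in\Sigma$ and every digit word $\mathbf v$ of length $|g(q,a)|$, it has the link $\theta E_{a,\mathbf v}$ to $(\delta(q,a),\sigma',a,\mathbf v)$. Here $\sigma'=0$ if $\sigma=0$ and $\mathbf v=g(q,a)$, and $\sigma'=1$ otherwise.
3. A register with state $q_h$ and flag $1$ has the link $\theta c_1$ to $\eta_1$ and the link $\theta c_2$ to $\eta_2$.
4. A register with state $q_h$ and flag $0$ has the single link $\theta(c_1+c_2)$ to $\eta_1$.
5. The links among $\eta_1,\eta_2$ form the matrix $\kappa\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Each amplifier has the link $\theta$ to the hub.

Encoding two words in $3\times3$ matrices goes back to Paterson (1970). Flagging corrupted computations recalls the invalid-computation arguments of Hartmanis (1967).

**The loop gain.** Paths from the start register to a register with state $q_h$ correspond one-to-one to pairs $(\mathbf a,\mathbf v)$, where $\mathbf a\in\mathcal H$ and $\mathbf v$ is any digit word of length $|g(\mathbf a)|$. The final flag is $0$ exactly when $\mathbf v=g(\mathbf a)$. By induction using (6), such a path maps $\xi_{\mathbf z}:=([\mathbf z],\beta^{-|\mathbf z|},1)^\top$ to

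$$
\theta^{|\mathbf a|}\big([\mathbf{zv}]-[\mathbf a],\ \beta^{-|\mathbf{zv}|},\ r_{\mathbf a}\big)^\top. \tag{7}
$$

From either amplifier, the paths to the hub have total absolute weight $\theta\sum_{k\ge0}(2\kappa)^k$. Put $G:=\theta^2/(1-2\kappa)$. If every path left the registers by rule 3, the loop gain for $b=\xi_{\mathbf z}$ would be $G\tau(\mathbf z)$, where

$$
\tau(\mathbf z):=\sum_{\mathbf a\in\mathcal H}\theta^{|\mathbf a|}\sum_{|\mathbf v|=|g(\mathbf a)|}\Big(\big|[\mathbf{zv}]-[\mathbf a]\big|+\big|[\mathbf{zv}]-[\mathbf a]-r_{\mathbf a}\big|\Big). \tag{8}
$$

The key point is that (8) can be evaluated exactly, because $[\mathbf{zv}]$ runs through a complete arithmetic progression.

**Lemma 4.** For every sufficiently small rational $\theta>0$, there is $\tau_0>0$ such that, for all nonempty $\mathbf z$, the number $\tau(\mathbf z)$ is rational, is computable from $\mathbf z$ as a fraction, and is at least $\tau_0$.

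*Proof.* See Appendix B.2.

Rule 4 differs from rule 3 only in allowing the two outputs to cancel. For $b(\mathbf z):=\xi_{\mathbf z}/(G\tau(\mathbf z))$, the loop gain at the hub is therefore

$$
J_1=1-\frac1{\tau(\mathbf z)}\sum_{\mathbf a\in\mathcal H}\theta^{|\mathbf a|}\Big(|e_{\mathbf a}|+|e_{\mathbf a}-r_{\mathbf a}|-|2e_{\mathbf a}-r_{\mathbf a}|\Big). \tag{9}
$$

Each bracket is nonnegative, and it is positive exactly when $0<e_{\mathbf a}<r_{\mathbf a}$. By Lemma 3, $J_1<1$ if the machine halts on $\mathbf z$, and $J_1=1$ otherwise.

## 5 Synthesis and design with a margin

We turn to Problem 2 for given linear terminal gains, so that $B=0$. The instances above lie on or near the boundary $\rho=1$. We show that this boundary is the only obstacle. Put $\nu:=\max_in_i$ and $d:=\max_i|\mathcal N_i|$.

### 5.1 A hierarchy of convex programs

Fix a level $k\ge1$. Weights $\omega_\pi>0$ are admissible if $\sum_{\pi\in\mathcal P_i^k}\omega_\pi\le1$ for each $i$. On tuples $X=(X_1,\dots,X_M)$ of symmetric matrices, define

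$$
\mathcal T_\omega(X)_i:=\sum_{\pi\in\mathcal P_i^k}\frac{A_\pi X_{\pi_0}A_\pi^\top}{\omega_\pi},\qquad
\lambda_k:=\inf_{\omega\text{ admissible}}\operatorname{sr}(\mathcal T_\omega)^{1/(2k)}. \tag{10}
$$

For $k=1$, the inequality $\mathcal T_\omega(X)\preceq X$ is a Schur complement form of the S-procedure condition for a product of ellipsoids in Darivianakis et al. (2020).

**Theorem 4.** Let $B=0$ and $\mathcal W_i=\mathcal B_i$.

(i) Minimising $\operatorname{sr}(\mathcal T_\omega)$ over admissible weights is a convex problem in the variables $\log\omega_\pi$, of which there are at most $Md^k$.

(ii) $\rho\le\lambda_k\le\nu^{1/k}\rho$.

(iii) Suppose that $0<\mu<1$ and $\operatorname{sr}(\mathcal T_\omega)<\mu^2$. Let $X$ solve $X=I+\mu^{-2}\mathcal T_\omega(X)$. Then (5), with $\mathcal E_i=\{x:x^\top X_i^{-1}x\le1\}$ and $\alpha=\sqrt\nu$, gives robust local terminal sets.

*Proof.* See Appendix C.

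Part (i) uses the convexity argument of Kingman (1961). Part (ii) adapts the use of John's ellipsoid for the joint spectral radius (Ando & Shih, 1998).

### 5.2 Summary of the synthesis algorithm

**Algorithm 1** (offline synthesis for a margin $0<\varepsilon<1$).

1. Set $k=\max\{1,\lceil\varepsilon^{-1}\ln\nu\rceil\}$.
2. Solve the convex problem in Theorem 4(i).
3. If $\lambda_k<1$, choose $\omega$ and $\mu$ as in Theorem 4(iii) and return the sets (5). Otherwise report that $\rho>1-\varepsilon$.

If $\rho\le1-\varepsilon$, then $\lambda_k\le e^\varepsilon(1-\varepsilon)<1$. This strict gap also means that Step 2 needs only finite accuracy. Each returned set is a sum of at most $kd^{k-1}$ possibly degenerate ellipsoids, whatever the number of agents.

## 6 Examples

The first example is the amplifier pair on its own, $A=\kappa\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ with $\kappa>0$. Here $\|A\|=\sqrt2\kappa$ and $\rho=2\kappa$. For $1/2\le\kappa<1/\sqrt2$, it has a separable terminal cost but no robust local terminal sets. Section 4.3 uses this difference to raise the loop gain while keeping $\|A\|<1$.

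The second example has one agent of order two and two scalar agents:

$$
x_1(k+1)=\begin{bmatrix}x_2(k)\\x_3(k)\end{bmatrix}+w_1(k),\qquad
\begin{bmatrix}x_2(k+1)\\x_3(k+1)\end{bmatrix}=\kappa x_1(k)+\begin{bmatrix}w_2(k)\\w_3(k)\end{bmatrix}.
$$

Since $s_{2t}=4\kappa^t$, we have $\rho=\sqrt\kappa$, and the sets exist for all $0<\kappa<1$.

Suppose that $\Omega_1$ is an ellipsoid with half-width $\sqrt{c^\top Xc}$ along $c$, and that $\Omega_2,\Omega_3$ are intervals of half-lengths $a_1,a_2$. Testing (2) along $c=(1/a_1,\pm1/a_2)^\top$ and averaging gives $X_{11}/a_1^2+X_{22}/a_2^2\ge4$. The scalar agents require $a_j>\kappa\sqrt{X_{jj}}$. Hence ellipsoids fail, for all shapes and sizes, once $\kappa\ge1/\sqrt2$.

At an even level $k$, the set $\mathcal P_1^k$ has two paths, and equal weights are optimal. This gives $\lambda_k=2^{1/(2k)}\sqrt\kappa$, so the hierarchy recovers the whole range $\kappa<1$. The example also shows that the order $1/k$ of the error in Theorem 4(ii) cannot be improved.

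## 7 Conclusions

The existence of robust local terminal sets of unrestricted shape is undecidable for linear time-invariant networks. This is so for agents of order at most three and, with larger agents, on every coupling graph that has a directed cycle through two or more agents. Every sound synthesis method that always terminates must therefore miss some networks that have polytopic local terminal sets. For given linear terminal gains, convex optimisation succeeds under any prescribed margin. The undecidable networks constructed here are large, and we have not tried to minimise them. The case of agents of order two remains open.

## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

Clearly (a) implies (b).

Assume (b). The width $\operatorname{wd}(\Omega,c):=\sup_{x\in\Omega}c^\top x-\inf_{x\in\Omega}c^\top x$ is nonnegative, monotone under inclusion and additive under Minkowski sums. Choose $\epsilon>0$ such that each $\mathcal W_i$ contains a translate of $\epsilon\mathcal B_i$. Then

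$$
\operatorname{wd}(\Omega_i(t+1),c)\ge\sum_j\operatorname{wd}(\Omega_j(t),A_{ij}^\top c)+2\epsilon|c|_1 .
$$

By induction,

$$
\operatorname{wd}(\Omega_i(t),c)\ge2\epsilon\sum_{k<t}\sum_{\pi\in\mathcal P_i^k}|A_\pi^\top c|_1 .
$$

Sum over $i$ and over the coordinate vectors $c$ of $\mathbb R^{n_i}$. The left side is bounded in $t$, and the right side becomes $2\epsilon\sum_{k<t}s_k$. This proves (c).

Next we verify (5) under (4). Put $\mathcal R_i^t:=\bigoplus_{\pi\in\mathcal P_i^t}A_\pi\mathcal E_{\pi_0}$, where an empty sum is $\{0\}$. Then $\mathcal R_i^0=\mathcal E_i$ and $\bigoplus_jA_{ij}\mathcal R_j^t=\mathcal R_i^{t+1}$. By convexity,

$$
\bigoplus_jA_{ij}\Omega_j\oplus\mathcal W_i\subseteq\Big(\frac{\alpha}{1-\mu}\bigoplus_{t=1}^{k-1}\mathcal R_i^t\Big)\oplus\Big(\frac{\alpha\mu}{1-\mu}+\alpha\Big)\mathcal E_i=\Omega_i .
$$

Finally, assume (c) and choose $k\ge1$ with $s_k<1$. Then (4) holds with $\mathcal E_i=\mathcal B_i$, $\mu=s_k$ and $\alpha$ large. The sets (5) are symmetric full-dimensional polytopes, which proves (a). ∎

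### A.2 Proof of Lemma 2

Cut each path that meets $o$ at all its visits to $o$. This gives a unique decomposition into an initial segment, $m\ge0$ first-return loops and a final segment. Their matrices are a row, $m$ scalars and a column, respectively. Hence $|A_\pi|_1$ is exactly the product of their norms, and

$$
\sum_\pi|A_\pi|_1^p=C_0+C_1C_2\sum_{m\ge0}J_p^m .
$$

Here $C_0$, $C_1$ and $C_2$ are the corresponding sums over paths avoiding $o$, initial segments and final segments. Each such path is a path of the network with links deleted, possibly preceded by one link leaving $o$. The three constants are therefore finite. The segments of length zero give $C_1,C_2\ge1$. This proves the first claim, and Lemma 1 gives the second. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 3

After the machine has read $a_1\cdots a_j$, the letters that have ever entered its queue form the word $\mathbf z\,g(a_1\cdots a_j)$. This word has at least $j+1$ letters, and its $(j+1)$-th letter is the next one read. It is also a prefix of $\mathbf z\,g(\mathbf a)$ for every extension $\mathbf a$ of $a_1\cdots a_j$. By induction, the machine reads $\mathbf a$ in its first $|\mathbf a|$ steps if and only if $\mathbf a$ is a prefix of $\mathbf z\,g(\mathbf a)$. It halts if and only if some $\mathbf a\in\mathcal H$ has this property.

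Write $\mathbf z\,g(\mathbf a)=\mathbf a'\mathbf y$ with $|\mathbf a'|=|\mathbf a|$. The word $\mathbf y$ is nonempty and has nonzero digits, so $0<[\mathbf y]<1$. Moreover,

$$
e_{\mathbf a}/r_{\mathbf a}=([\mathbf a']-[\mathbf a])/r_{\mathbf a}+[\mathbf y].
$$

The first term is an integer, and it vanishes exactly when $\mathbf a'=\mathbf a$. Thus the prefix property is equivalent to $0<e_{\mathbf a}<r_{\mathbf a}$. ∎

### B.2 Proof of Lemma 4

For integers $N\ge1$ and $t$, direct summation gives

$$
\sum_{j=0}^{N-1}|j-t|=\begin{cases}\tfrac12N(N-1)-Nt,&t\le0,\\[2pt] t^2-(N-1)t+\tfrac12N(N-1),&0\le t\le N,\\[2pt] Nt-\tfrac12N(N-1),&t\ge N.\end{cases} \tag{11}
$$

Put $h:=\beta^{-|\mathbf z|}$ and $N:=\beta^{|g(\mathbf a)|}$. As $\mathbf v$ varies, $[\mathbf{zv}]$ takes each value $[\mathbf z]+hj/N$, $0\le j<N$, once. Let $y$ be $[\mathbf a]$ or $[\mathbf a]+r_{\mathbf a}$, and put $\zeta:=(y-[\mathbf z])/h$. Since $|g(\mathbf a)|\ge|\mathbf a|$, the number $t=N\zeta$ is an integer. By (11),

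$$
\frac1h\sum_{\mathbf v}\big|[\mathbf{zv}]-y\big|=\begin{cases}\tfrac12(N-1)-N\zeta,&\zeta\le0,\\[2pt] N\zeta^2-(N-1)\zeta+\tfrac12(N-1),&0\le\zeta\le1,\\[2pt] N\zeta-\tfrac12(N-1),&\zeta\ge1.\end{cases} \tag{12}
$$

The finitely many terms of (8) with $|\mathbf a|<|\mathbf z|$ are evaluated directly. Group the other words $\mathbf a$ by their prefix $\mathbf a'$ of length $|\mathbf z|$. Both values of $y$ lie between $[\mathbf a']$ and $[\mathbf a']+h$. Hence $\zeta\in[m,m+1]$ for the integer $m=([\mathbf a']-[\mathbf z])/h$. A single line of (12) therefore applies throughout the group.

Let $\phi(\mathbf a)$ be the vector of the twelve monomials $N^l[\mathbf a]^ir_{\mathbf a}^j$ with $l\in\{0,1\}$, $i,j\ge0$ and $i+j\le2$. Within a group, the inner sum in (8) is a fixed linear function of $\phi(\mathbf a)$. Its coefficients are rational and computable from $\mathbf z$ and $\mathbf a'$.

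Reading a further letter $a$ in state $q$ has the effect

$$
N\mapsto\beta^{|g(q,a)|}N,\qquad[\mathbf a]\mapsto[\mathbf a]+ar_{\mathbf a}/\beta,\qquad r_{\mathbf a}\mapsto r_{\mathbf a}/\beta .
$$

Thus $\phi(\mathbf aa)=R_{q,a}\phi(\mathbf a)$ for a nonnegative rational matrix $R_{q,a}$ that does not depend on $\mathbf z$. Let $R$ be the block matrix whose $(q',q)$ block is $\sum_{a:\delta(q,a)=q'}R_{q,a}$, with zero blocks for $q=q_h$. Take $\theta|R|_1<1$. If $\mathbf a'$ leads from $q_0$ to $q$, then

$$
\sum_{\mathbf a\in\mathcal H\text{ with prefix }\mathbf a'}\theta^{|\mathbf a|}\phi(\mathbf a)=\theta^{|\mathbf a'|}\big((I-\theta R)^{-1}\big)_{q_h,q}\,\phi(\mathbf a').
$$

The series converges absolutely, and the right side is a computable rational vector. There are finitely many groups, so $\tau(\mathbf z)$ is a computable fraction.

The machine halts on some input, so there is a word $\mathbf a_0\in\mathcal H$. By the triangle inequality, its contribution to (8) is at least $\tau_0:=(\theta/\beta)^{|\mathbf a_0|}$ for every $\mathbf z$. ∎

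### B.3 Proof of Theorem 1

*Reduction from halting.* Use the network of Section 4.3. Choose $\theta$ so small that Lemma 4 applies and the norms $|\cdot|_1$ of all links containing the factor $\theta$ sum to at most $1/10$. Then choose $\kappa<1/2$ so close to $1/2$ that $G\tau_0\ge20$. Neither choice depends on $\mathbf z$. We have $\|b(\mathbf z)\|\le\sqrt3/20<1/10$. For every $\|b\|\le1/10$,

$$
\|A\|\le\tfrac1{10}+\sqrt2\kappa+\tfrac1{10}<0.91 .
$$

If the link $b$ is deleted, a path with nonzero matrix can only pass through registers, amplifiers and the hub in that order. The register part is summable by the choice of $\theta$, and the amplifier part is summable because $2\kappa<1$. Lemma 2 therefore applies. By (9) and Lemma 3, the sets exist for $b=b(\mathbf z)$ if and only if the machine halts on $\mathbf z$. By Lemma 4, $b(\mathbf z)$ is computable. This gives the reduction for $B=0$.

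*Controllability.* For each agent $i$, add an agent of the same order with dynamics $y_i(k+1)=u_i(k)+w_i'(k)$. Add the term $y_i(k)/20$ to the equation of $x_i$. The new pair is

$$
\left(\begin{bmatrix}A&I/20\\0&0\end{bmatrix},\begin{bmatrix}0\\I\end{bmatrix}\right).
$$

It is controllable, and its state matrix has norm below $0.96$.

Suppose that the enlarged network has robust local terminal sets, with $\Omega_i'$ the set for $y_i$. The original agents then satisfy (2) for the disturbance sets $\mathcal B_i\oplus\frac1{20}\Omega_i'$. Lemma 1 gives $\rho<1$ for the original network. Conversely, if $\rho<1$, take $u_i=0$ and $\Omega_i'=\mathcal B_i$, and apply Lemma 1 with the disturbance sets $\frac{21}{20}\mathcal B_i$. The answer is thus unchanged.

*Reduction to halting.* Let $\Omega_i$ be robust local terminal sets of any network (1). Their convex hulls also satisfy Definition 1, since the convex hull of a product is the product of the convex hulls and inputs can be averaged. Assume therefore that the $\Omega_i$ are convex.

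The sets $2\Omega_i$ tolerate the disturbances $2\mathcal B_i$. Choose $\epsilon>0$ with $\epsilon|A|_1\le1$, and rational polytopes $S_i$ with $2\Omega_i\subseteq S_i\subseteq2\Omega_i\oplus\epsilon\mathcal B_i$. Write $x_j\in S_j$ as $x_j'+e_j$ with $x_j'\in2\Omega_j$ and $e_j\in\epsilon\mathcal B_j$, and use the input that belongs to the $x_j'$. Since $\sum_jA_{ij}e_j+w_i\in2\mathcal B_i$, the successor lies in $2\Omega_i\subseteq S_i$.

Hence rational polytopes suffice. For given polytopes, Definition 1 is checked by finitely many linear programs at the vertices, and convex combinations of the vertex inputs give bounded inputs elsewhere. A program that enumerates and checks all candidates halts exactly when the sets exist. ∎

### B.4 Proof of Theorem 2

(i) Suppose that all pairs are stabilisable, and choose $K_i$ with $A_{ii}+B_iK_i$ Schur stable. Treat the agents in a topological order. Once the sets of its predecessors are fixed, agent $i$ is a stable linear system with a bounded disturbance. It therefore has a nonempty bounded invariant set.

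Conversely, suppose that the sets exist and that $(A_{ii},B_i)$ is not stabilisable. There is a complex row $v\ne0$ with $vA_{ii}=\lambda v$, $vB_i=0$ and $|\lambda|\ge1$. Freeze the other agents at points of their sets. By (2), the set $Z:=v\Omega_i\subset\mathbb C$ contains a translate of $\lambda Z\oplus v\mathcal B_i$. Let $m(\cdot)$ denote the width averaged over all unit directions of the plane. Then $m(Z)\ge|\lambda|m(Z)+m(v\mathcal B_i)>m(Z)$, a contradiction. Stabilisability of a rational pair is decidable by standard algebraic tests.

(ii) Let $1\to2\to\dots\to\ell\to1$ be a cycle of $\mathcal G$ with $\ell\ge2$. Start from the network of Theorem 1 with $B=0$. It has a fixed number $M_0$ of agents and $\|A\|<0.91$. Put $D:=M_0+\ell$, and choose a rational $\gamma\in(0,1)$ with $\gamma^{D-1}>0.91$. Replace each agent $i$ by a line of cells $y_{i,1},\dots,y_{i,D}\in\mathbb R^{n_i}$ with nominal dynamics

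$$
y_{i,1}(k+1)=\gamma^{1-D}\sum_jA_{ij}y_{j,D}(k),\qquad y_{i,l+1}(k+1)=\gamma\,y_{i,l}(k).
$$

The new state matrix has norm $\max\{\gamma,\gamma^{1-D}\|A\|\}<1$.

A path of cells along these links is determined by an original path $\pi$ and the positions $l,l'$ of its first and last cells. Its matrix is $\gamma^{l'-l}A_\pi$. The cell network therefore has a finite total path sum if and only if the original network does.

Now distribute the cells among the agents of $\mathcal G$. The cells $y_{i,i+1},\dots,y_{i,i+\ell-1}$ go to agents $2,\dots,\ell$, respectively. All other cells go to agent $1$. Every line starts and ends in agent $1$, so only the cycle and the self-loop at agent $1$ are used. Agents outside the cycle receive a scalar state and zero links.

Consider two distinct cell paths with the same length, the same first cell and the same last cell. At their first difference they enter different lines $i\ne i'$ at the same time. Since they end in the same cell, both must complete these lines. In doing so they visit agent $2$ at different times. They therefore induce different sequences of agents.

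Consequently, for a fixed sequence of agents, each cell block of its path matrix is either zero or the matrix of one cell path. Every cell path occurs exactly once in this way. Since $|\cdot|_1$ is additive over blocks, the grouping leaves every $s_k$ unchanged. Lemma 1 and Theorem 1 complete the proof. ∎

### B.5 Proofs of Corollaries 1 and 2

Fix a bound on the number and degree of the polynomials. There are finitely many Boolean combinations, and nonemptiness, boundedness and (2) are first-order statements about the real coefficients. The existence of sets within the bound is thus decidable by the Tarski–Seidenberg theorem. If the bound $f(b)$ sufficed for every feasible $b$, the problem in Theorem 1 would be decidable. Polytopic sets exist for every feasible $b$ by Appendix B.3. This proves Corollary 1.

For Corollary 2, take the two-agent networks of Theorem 2(ii). Let $\Pi_1,\Pi_2$ be the coordinate projections onto the agents, and put $F_i:=\Pi_iA$. If $\Omega_1,\Omega_2$ are robust local terminal sets, then $\Omega=\Omega_1\times\Omega_2$ satisfies the stated inclusion.

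Conversely, let $\Omega$ satisfy it. Then $\Omega':=F_1\Omega\oplus F_2\Omega\oplus[-1,1]^n$ is a product set contained in $\Omega$. Hence $F_1\Omega'\oplus F_2\Omega'\oplus[-1,1]^n\subseteq\Omega'$, and the two factors of $\Omega'$ satisfy Definition 1. ∎

### B.6 Proof of Theorem 3

For even $p$, the expectations of the monomials of degree $p$ in $x(k)$ obey a linear recursion with a rational matrix. The function $\|x\|^p$ is a combination of these monomials and bounds each of them in absolute value. The possible initial monomial vectors span the whole space. Moment stability is therefore Schur stability of that matrix, which is decidable.

For any network with $M$ agents, form a list of $M^p$ matrices, consisting of $M\Pi_1A,\dots,M\Pi_MA$ and zero matrices. Here $\Pi_i$ is the coordinate projection onto agent $i$. Let $s_k^{(p)}$ be the sum of $|A_\pi|_1^p$ over paths of length $k$. Then

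$$
s_k^{(p)}\le\mathbb E\,|\hat A(k-1)\cdots\hat A(0)|_1^p\le M^{p-1}s_k^{(p)} .
$$

The sequence $s_k^{(p)}$ is submultiplicative. Moment stability is thus equivalent to $\sum_ks_k^{(p)}<\infty$. For $p=1$ and $M=2$, Lemma 1 and Theorem 2(ii) give the claim.

For a general odd $p$, choose $\beta$ divisible by $p+1$, and replace the amplifiers as follows. For each $j=0,\dots,p+1$, introduce $\binom{p+1}{j}$ scalar agents, each with the link $\theta$ to the hub. If $j$ is even, each receives the link $\theta\,(1,0,-j/(p+1))$ from every register with state $q_h$ and flag $1$. If $j$ is odd, each receives that link from every register with state $q_h$ and flag $0$.

Put $y_j:=[\mathbf a]+jr_{\mathbf a}/(p+1)$. For $b=\xi_{\mathbf z}$, equation (7) gives

$$
J_p=\theta^{2p}\Big(\tau_p(\mathbf z)-\sum_{\mathbf a\in\mathcal H}\theta^{p|\mathbf a|}\Delta_{\mathbf a}\Big),
$$

where

$$
\tau_p(\mathbf z):=\sum_{\mathbf a\in\mathcal H}\theta^{p|\mathbf a|}\sum_{j\text{ even}}\binom{p+1}{j}\sum_{|\mathbf v|=|g(\mathbf a)|}\big|[\mathbf{zv}]-y_j\big|^p,
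$$

$$
\Delta_{\mathbf a}:=\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}\Big|e_{\mathbf a}-\frac{jr_{\mathbf a}}{p+1}\Big|^p .
$$

For odd $p$ we have $|t|^p=2\max\{t,0\}^p-t^p$, and a difference of order $p+1$ annihilates $t^p$. Hence $\Delta_{\mathbf a}$ is a positive multiple of the cardinal B-spline of degree $p$ at $(p+1)e_{\mathbf a}/r_{\mathbf a}$. This spline is positive on $(0,p+1)$ and zero elsewhere. Thus $\Delta_{\mathbf a}\ge0$, with strict inequality exactly when $0<e_{\mathbf a}<r_{\mathbf a}$.

To evaluate $\tau_p$, use the notation of Appendix B.2. The number $t=N(y_j-[\mathbf z])/h$ is an integer, because $p+1$ divides $\beta$ and $|\mathbf z\,g(\mathbf a)|>|\mathbf a|$. By the formula for sums of $p$-th powers, $\sum_{m=0}^{N-1}|m-t|^p$ is a rational polynomial in $(t,N)$ of degree at most $p+1$ on each of the three ranges in (11). For $|\mathbf a|\ge|\mathbf z|$, the range is again determined by the prefix of length $|\mathbf z|$. The argument of Appendix B.2 now applies with the monomials $N^l[\mathbf a]^ir_{\mathbf a}^j$, where $-p\le l\le1$ and $i+j\le p+1$. For small $\theta$, it shows that $\theta^{2p}\tau_p(\mathbf z)=m_1/m_2$ for computable positive integers $m_1,m_2$.

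Finally, replace the link leaving the hub by $m_2m_1^{p-1}$ parallel scalar agents. Each has the link $1/m_1$ from the hub and the link $\xi_{\mathbf z}$ to the start register. This multiplies $J_p$ by $m_2/m_1$, so $J_p<1$ if and only if the machine halts. When the links leaving the hub are deleted, all remaining cycles of nonzero links lie among the registers, where the path sum converges for small $\theta$. Lemma 2 completes the reduction. ∎

## Appendix C. Proof of Theorem 4

The map $\mathcal T_\omega$ preserves positive semidefiniteness. Hence $\operatorname{sr}(\mathcal T_\omega)=\lim_t(\operatorname{tr}\mathcal T_\omega^t(I))^{1/t}$, where the trace is summed over the agents. For a path $\pi$ of length $kt$ with $A_\pi\neq0$, let $\omega(\pi)$ be the product of the weights of its $t$ consecutive pieces. Summing over these paths gives

$$
\operatorname{tr}\mathcal T_\omega^t(I)=\sum_\pi\frac{\|A_\pi\|_F^2}{\omega(\pi)},\qquad\sum_\pi\omega(\pi)\le M. \tag{13}
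$$

(i) The trace in (13) is a sum of exponentials of linear functions of $\log\omega$ with nonnegative coefficients. Its $t$-th root is log-convex or identically zero, hence convex. The pointwise limit is convex as well. The admissibility constraints are convex in the same variables.

(ii) Since $|A_\pi|_1\le\nu\|A_\pi\|_F$, the Cauchy–Schwarz inequality and (13) give $s_{kt}\le\nu\big(M\operatorname{tr}\mathcal T_\omega^t(I)\big)^{1/2}$. Thus $\rho\le\lambda_k$.

For the other inequality, let $\lambda>\rho$. Lemma 1, applied to $A/\lambda$, gives symmetric convex bodies with $\bigoplus_jA_{ij}\Omega_j\subseteq\lambda\Omega_i$. Iterating yields $\bigoplus_{\pi\in\mathcal P_i^k}A_\pi\Omega_{\pi_0}\subseteq\lambda^k\Omega_i$.

By John's theorem, a symmetric convex body in $\mathbb R^n$ lies between an ellipsoid and its $\sqrt n$-fold dilation. Local changes of coordinates conjugate $\mathcal T_\omega$ and preserve its spectral radius. We may therefore assume that each $\Omega_i$ lies between the Euclidean balls of radii $1$ and $\sqrt\nu$. Support functions then give

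$$
\sum_{\pi\in\mathcal P_i^k}\|A_\pi^\top c\|\le\sqrt\nu\,\lambda^k\|c\|. \tag{14}
$$

Summing (14) over the coordinate vectors shows that $\sigma_i:=\sum_{\pi\in\mathcal P_i^k}\|A_\pi\|_F\le\nu^{3/2}\lambda^k$. Choose $\omega_\pi:=\|A_\pi\|_F/\sigma_i$ for $\pi\in\mathcal P_i^k$. These weights are admissible, and

$$
c^\top\mathcal T_\omega(I)_i\,c=\sigma_i\sum_\pi\frac{\|A_\pi^\top c\|^2}{\|A_\pi\|_F}\le\sigma_i\|c\|\sum_\pi\|A_\pi^\top c\|\le\nu^2\lambda^{2k}\|c\|^2 .
$$

Hence $\operatorname{sr}(\mathcal T_\omega)\le\nu^2\lambda^{2k}$. Letting $\lambda\downarrow\rho$ gives $\lambda_k\le\nu^{1/k}\rho$.

(iii) The solution is $X=\sum_{t\ge0}\mu^{-2t}\mathcal T_\omega^t(I)$. It satisfies $X\succeq I$ and $\mathcal T_\omega(X)\preceq\mu^2X$. The first inequality gives $\mathcal B_i\subseteq\sqrt\nu\,\mathcal E_i$. The second, with the Cauchy–Schwarz inequality, gives

$$
\sum_{\pi\in\mathcal P_i^k}\sqrt{c^\top A_\pi X_{\pi_0}A_\pi^\top c}\le\sqrt{c^\top\mathcal T_\omega(X)_i\,c}\le\mu\sqrt{c^\top X_ic}.
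$$

This is the first inclusion of (4) in terms of support functions. The sets (5) are therefore robust local terminal sets. ∎

## References

Ando, T., & Shih, M.-H. (1998). Simultaneous contractibility. *SIAM Journal on Matrix Analysis and Applications*, 19.

Blondel, V. D., & Nesterov, Y. (2005). Computationally efficient approximations of the joint spectral radius. *SIAM Journal on Matrix Analysis and Applications*, 27.

Blondel, V. D., & Tsitsiklis, J. N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41.

Chen, Y., Anderson, J., Kalsi, K., Low, S. H., & Ames, A. D. (2018). Compositional set invariance in network systems with assume-guarantee contracts. arXiv:1810.10636.

Conte, C., Jones, C. N., Morari, M., & Zeilinger, M. N. (2016). Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica*, 69.

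Darivianakis, G., Eichler, A., & Lygeros, J. (2020). Distributed model predictive control for linear systems with adaptive terminal sets. *IEEE Transactions on Automatic Control*, 65. arXiv:1803.07651.

Ghasemi, K., Sadraddini, S., & Belta, C. (2022). Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701.

Hartmanis, J. (1967). Context-free languages and Turing machine computations. *Proceedings of Symposia in Applied Mathematics*, 19.

Jokić, A., & Lazar, M. (2009). On decentralized stabilization of discrete-time nonlinear systems. *American Control Conference*.

Jungers, R. M., & Protasov, V. Yu. (2011). Fast methods for computing the $p$-radius of matrices. *SIAM Journal on Scientific Computing*, 33.

Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. *International Colloquium on Automata, Languages, and Programming*.

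Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 12.

Manna, Z. (1974). *Mathematical Theory of Computation*. McGraw-Hill.

Mayne, D. Q., Seron, M. M., & Raković, S. V. (2005). Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41.

Nilsson, P., & Ozay, N. (2016). Synthesis of separable controlled invariant sets for modular local control design. *American Control Conference*. arXiv:1510.02990.

Paterson, M. S. (1970). Unsolvability in $3\times3$ matrices. *Studies in Applied Mathematics*, 49.

Protasov, V. Yu. (1997). The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61.

Raković, S. V., Kern, B., & Findeisen, R. (2010). Practical set invariance for decentralized discrete time systems. *IEEE Conference on Decision and Control*.

Raković, S. V., Kerrigan, E. C., Kouramas, K. I., & Mayne, D. Q. (2005). Invariant approximations of the minimal robust positively invariant set. *IEEE Transactions on Automatic Control*, 50.

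Wang, Y., & Manzie, C. (2020). Robust distributed model predictive control of linear systems: analysis and synthesis. arXiv:2005.04006.
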